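# Concise Refutations for Hypersphere Classification and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled data can be separated by a hypersphere, the hypersphere explains the labels. When it cannot, the natural explanation is a small part of the data that is already inseparable. For real-valued data in dimension $d$, some $d+2$ vectors always suffice. We ask how many are needed for binary data and Hamming balls, and show that the answer is $\varphi^d$ up to a quasi-polynomial factor, where $\varphi\approx1.618$ is the golden ratio. Moreover, every data set containing both labels has a subset of $\mathcal O(\varphi^d)$ vectors with exactly the same separating balls, which is optimal up to a constant factor. It follows that the equivalence-query complexity of Hamming balls and the communication complexity of separability are both $\varphi^{d\pm o(d)}$. We also determine the effect of data and explanation conciseness, and obtain essentially optimal kernels for concise data.

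## 1 Introduction

A hypersphere is among the easiest classifiers to interpret: a vector is accepted when it is close enough to a single prototype. Eiben, Ganian, Kanj, Ordyniak and Szeider (2023) initiated the complexity-theoretic study of this model on binary data. In their problem, Binary Hypersphere Classification (BHC), one is given red and blue vectors in $\{0,1\}^d$ and seeks a Hamming ball that contains all blue vectors and no red one. They mapped its parameterized complexity, paying particular attention to the conciseness of the data and of the center.

In this article, we consider what can be shown to a user when no such ball exists. The most direct evidence is an *obstruction*, that is, an inclusion-minimal subset of the data that cannot be separated. How large can an obstruction be?

For real-valued data, the answer is classical. The condition $\|v-c\|^2\le r^2$ is linear in the $d+1$ unknowns $c$ and $r^2-\|c\|^2$, so by Helly's theorem obstructions have at most $d+2$ vectors. For binary data, the NP-hardness of BHC makes a polynomial bound implausible. One might even expect a bound close to $2^d$, since this is the answer for the one-color problem of enclosing the data in a ball of prescribed radius (Alon, Jin and Sudakov, 2024). With two colors, the answer turns out to be different.

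**Contributions.** Let $\varphi=(1+\sqrt5)/2$. We first show that every instance containing both colors has a subinstance with at most $\varphi^{d+1}$ vectors of each color and exactly the same solutions. This is optimal up to a constant factor, and it bounds the size of every obstruction by $2\varphi^{d+1}$.

Our main construction gives obstructions with $\varphi^{d-\mathcal O(\log^2d)}$ vectors. Hence the growth rate of obstructions is exactly the golden ratio. The same rate then governs the proper learning of Hamming balls from equivalence queries and the communication complexity of BHC.

We next turn to the two conciseness measures of Eiben et al. Suppose that every data vector has at most $k$ ones ($\mathsf{dcon}\le k$). The largest obstructions then have size $\Theta(d)$ for $k=3$ and $\Theta(d^{k-1})$ for every fixed $k\geq4$. In the latter case, we obtain a kernel with $\mathcal O(d^{k-1})$ vectors whose exponent is optimal unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. If instead the center may have at most $s$ ones ($\mathsf{econ}=s$), there is a threshold at $s=\sigma d$, where $\sigma=(5-\sqrt5)/10\approx0.276$. Below it, the largest obstructions have size roughly $\binom{d-s}{s}$. Above it, the restriction does not affect the growth rate.

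Table 1 collects the bounds.

| Conciseness | Size of the largest obstruction | Reference |
|---|---|---|
| unrestricted | between $\varphi^{d-\mathcal O(\log^2 d)}$ and $2\varphi^{d+1}$ | Theorem 5 |
| $\mathsf{dcon}\le3$ | $\Theta(d)$ | Theorem 9 |
| $\mathsf{dcon}\le k$, for fixed $k\ge4$ | $\Theta(d^{k-1})$ | Theorem 9 |
| $\mathsf{econ}=s$, for $1\le s\le\sigma d$ | $\binom{d-s}{s}$, up to a factor $(2s)^{\mathcal O(\sqrt s)}$ | Theorem 11 |
| $\mathsf{econ}\ge\sigma d$ | $\varphi^{d\pm o(d)}$ | Theorem 11 |

*Table 1: Obstructions to hypersphere classification of $d$-dimensional binary data.*

**Related Work.** Bounds on obstructions to separability go back to Kirchberger (1903) for hyperplanes and to Lay (1971) for Euclidean spheres. For a general concept class, the size of the largest obstruction is known as the coVC dimension (Kane et al., 2019) or the dual Helly number (Bousquet et al., 2020). Its connection with equivalence queries appears in the work of Balcázar et al. (2002) on the strong consistency dimension. We know of no earlier estimate of this quantity for Hamming balls of unrestricted radius, and of no earlier kernelization bounds for BHC.

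The closest result is due to Alon, Jin and Sudakov (2024), who proved that Hamming balls of radius $t<d$ have Helly number exactly $2^{t+1}$. In our terms, this is the case of blue vectors only and a prescribed radius, and it reaches $2^d$ at $t=d-1$. Our sparsification preserves all solutions, so it also applies to a prescribed radius. A single red vector therefore lowers the worst case from $2^d$ to $\mathcal O(\varphi^d)$.

Our upper bounds use the method of disjoint events behind the set-pair inequalities of Bollobás (1965) and Tuza (1987). Alon, Jin and Sudakov apply this method to Hamming distances with the uniform measure, and Ellis (2011) applies Bollobás's inequality to irredundant subcubes through a common point. Our lower bounds start from the idea of prescribing weights on small blocks, which is familiar from shallow formulas for threshold functions (Klawe et al., 1984).

## 2 Preliminaries

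We write $[d]=\{1,\dots,d\}$ and identify a binary vector with the set of coordinates where it equals $1$. Logarithms are binary. The Fibonacci numbers, with $F_1=F_2=1$, satisfy $F_{n+1}=\sum_g\binom{n-g}{g}\ge\varphi^{n-1}$. We use the identities $1+\varphi^{-1}=\varphi$, $\ \varphi^{-1}+\varphi^{-2}=1$ and $\sigma=1/(\varphi^2+1)$.

**Problem Definition and Terminology.** Let $\delta$ be the Hamming distance, and let $B(c,r)=\{x\subseteq[d]:\delta(x,c)\le r\}$. An *instance* of BHC consists of disjoint sets $V_{\rm R}$ and $V_{\rm B}$ of red and blue vectors. A *solution* is a ball $B(c,r)$, specified by its center and radius, that contains $V_{\rm B}$ and avoids $V_{\rm R}$. In EC-BHC, a solution must also satisfy $|c|\le\mathsf{econ}$. The data conciseness $\mathsf{dcon}$ is the largest size of a red or blue vector.

We allow every integer radius, so that the empty set is a ball. This matters only when $V_{\rm B}=\emptyset$, and it makes every one-colored instance a Yes-instance. (Otherwise the all-red cube would be one exceptional obstruction for BHC.)

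A *subinstance* is obtained by deleting vectors. An *obstruction* is a No-instance all of whose proper subinstances are Yes-instances. Every No-instance contains an obstruction, and every obstruction has both colors. We denote the maximum number of vectors in a $d$-dimensional obstruction by $h(d)$ for BHC, by $h^{\mathsf{dcon}}_k(d)$ for BHC with $\mathsf{dcon}\le k$, and by $h^{\mathsf{econ}}_s(d)$ for EC-BHC with $\mathsf{econ}=s$.

**Thresholds and Symmetries.** Put $f_c(x)=|x|-2|x\cap c|=\delta(x,c)-|c|$. Every ball can be written as
$$H(c,\tau)=\{x: f_c(x)\le\tau\}=B(c,|c|+\tau)$$
for an integer *threshold* $\tau$. If $c'\subseteq c$, then $H(c',\tau)\subseteq H(c,\tau)$. The complement of $H(c,\tau)$ is the ball $H([d]\setminus c,-\tau-1)$, so the two colors play symmetric roles in BHC. Finally, *translation* by $b$, the map $x\mapsto x\triangle b$, preserves distances.

## 3 Sparsification of BHC to $\mathcal O(\varphi^d)$ Vectors

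Call a set $W$ of vectors *exposed from* a vector $b$ if, for every $v\in W$, some ball contains $b$ and $v$ but no other member of $W$. We fix one such ball for each $v$ and denote its center by $c_v$. The first lemma assigns a large private subcube to each member of an exposed set.

**Lemma 1.** *Let $W$ be exposed from $\emptyset$. Then there are sets $\alpha_v\subseteq c_v$ and $\beta_v\subseteq[d]\setminus c_v$, for $v\in W$, such that $2|\alpha_v|+|\beta_v|\le d+1$ and the subcubes*
$$Q_v=\{x:\ \alpha_v\subseteq x,\ x\cap\beta_v=\emptyset\}$$
*are pairwise disjoint.*

*Proof.* Let $H(c_v,\tau)$ be the ball of $v$. It contains $\emptyset$, so $\tau\ge0$. Choose $\alpha_v\subseteq v\cap c_v$ of size $\min\{|v\cap c_v|,\lceil|v|/2\rceil\}$, and let $\beta_v=[d]\setminus(v\cup c_v)$. Then $2|\alpha_v|+|\beta_v|\le(|v|+1)+(d-|v|)=d+1$.

Let $c'=(c_v\setminus v)\cup\alpha_v$. The ball $H(c',\tau)$ is contained in $H(c_v,\tau)$. It still contains $v$, because either $c'=c_v$ or $f_{c'}(v)\le0\le\tau$. Hence $\delta(u,c')>\delta(v,c')$ for all $u\in W\setminus\{v\}$.

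Every $x\in Q_v$ satisfies $v\cap c'\subseteq x\subseteq v\cup c'$, and so $\delta(v,x)+\delta(x,c')=\delta(v,c')$. For $u\in W\setminus\{v\}$, we obtain
$$\delta(u,x)\ \ge\ \delta(u,c')-\delta(x,c')\ >\ \delta(v,c')-\delta(x,c')\ =\ \delta(v,x).$$
Thus $v$ is the unique member of $W$ nearest to $x$, and the subcubes are disjoint. ∎

**Lemma 2.** *If $W$ is exposed from some vector, then $|W|\le\varphi^{d+1}$.*

*Proof.* After a translation, $W$ is exposed from $\emptyset$. Choose $x\subseteq[d]$ at random, independently including each coordinate with probability $\varphi^{-2}$ and excluding it with probability $\varphi^{-1}$. By Lemma 1, the events $x\in Q_v$ are disjoint, and each has probability $\varphi^{-2|\alpha_v|-|\beta_v|}\ge\varphi^{-(d+1)}$. ∎

**Theorem 3.** *Every instance with both colors has a subinstance with at most $\varphi^{d+1}$ vectors of each color and exactly the same solutions. On the other hand, for every $d$ there is an instance with one blue vector and $F_d\ge\varphi^{d-2}$ red vectors in which deleting any red vector creates a new solution.*

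*Proof.* Take a minimal subinstance that has both colors and the same solutions, and let $b$ be one of its blue vectors. We may assume that it has at least two red vectors. Deleting any red vector $v$ then creates a new solution, which contains $b$ and $v$ but no other red vector. The red vectors are therefore exposed from $b$, and Lemma 2 applies. The bound for the blue vectors follows by symmetry.

For the second statement, consider the nonempty sets $A\subseteq[d]$ with $\min A=|A|$. These are the maximal Schreier sets, whose number is well known to be $\sum_g\binom{d-g}{g-1}=F_d$. Color $\emptyset$ blue, and color each vector $v_A=A\cup[\,|A|-1\,]$ red.

Let $A$ and $A'$ be two such sets. Since $|v_A|=2|A|-1$, we have $v_A\in H(A',0)$ if and only if $|v_A\cap A'|\ge|A|$. This holds for $A'=A$. Conversely, if it holds, then $\min A'=|A'|\ge|A|$. So $A'$ avoids $[\,|A|-1\,]$, and hence $A\subseteq A'$. But then $|A'|=\min A'\le\min A=|A|$, and $A'=A$. Thus $H(A,0)$ contains the blue vector and exactly one red vector, namely $v_A$. ∎

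## 4 Large Obstructions for BHC

The instance just constructed is a Yes-instance, since the ball of radius $0$ around the blue vector solves it. To build an obstruction, we must exclude every ball while keeping almost $\varphi^d$ vectors indispensable. We first reduce this task to the design of a formula, and then construct the formula.

### 4.1 From Formulas to Obstructions

A *formula* on a finite set $X$ consists of *positive* and *negative clauses*, which are subsets of $X$. A set $A\subseteq X$ is a *model* if it meets every positive clause and contains no negative clause.

For $Y\subseteq X$ and $i\ge0$, the condition $|A\cap Y|=i$ is expressed by the following *counting clauses* for $(Y,i)$. The positive ones are the sets $Y'\subseteq Y$ with $|Y\setminus Y'|<i$, and they express $|A\cap Y|\ge i$. The negative ones are the sets $Y'\subseteq Y$ with $|Y'|=i+1$, and they express $|A\cap Y|\le i$.

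**Lemma 4.** *Let $\mathcal A\neq\emptyset$ be the set of models of a formula on $X$, and let $g,y,z$ be positive integers such that:*

1. *positive clauses have size at most $y$, and negative clauses have size at most $z+1$;*
2. *every $A\in\mathcal A$ has size $g$ and lies in a set $E_A\subseteq X$ of size $2g-z$, called its envelope, that contains no other model.*

*Then for $d=|X|+y+z$ we have $h(d)\ge|\mathcal A|$, and $h_s^{\mathsf{econ}}(d)\ge|\mathcal A|$ for all $s\ge g$.*

*Proof.* Since there is a model, all clauses are nonempty. Add disjoint sets $Z_1$ and $Z_0$ of $y$ and $z$ new coordinates, respectively. Let $I_0$ be the following instance.

- The blue vectors are $\emptyset$, the singletons from $Z_1$, and each positive clause $P$ extended by $|P|-1$ elements of $Z_1$.
- The red vectors are the singletons from $Z_0$, and each negative clause $N$ extended by $|N|-1$ elements of $Z_0$.

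Let $H(c,\tau)$ be a solution. The blue vector $\emptyset$ gives $\tau\ge0$. The red singletons then force $\tau=0$ and $c\cap Z_0=\emptyset$, and the blue singletons force $Z_1\subseteq c$. Under these conditions, the vector of a positive clause $P$ lies in the ball exactly when $c$ meets $P$. The vector of a negative clause $N$ lies in the ball exactly when $N\subseteq c$. Hence the solutions of $I_0$ are precisely the balls $H(A\cup Z_1,0)$ with $A\in\mathcal A$. In particular, no vector received both colors.

Obtain $I$ from $I_0$ by adding the red vector $v_A=E_A\cup Z_0$ for each $A\in\mathcal A$. None of these vectors is blue, as they meet $Z_0$. Since $|v_A|=2g$, for all $A,A'\in\mathcal A$ we have
$$v_A\in H(A'\cup Z_1,0)\iff|E_A\cap A'|\ge g\iff A'\subseteq E_A\iff A'=A.\tag{1}$$
So the vectors $v_A$ are distinct and do not occur in $I_0$. Moreover, $I$ is a No-instance, and deleting any $v_A$ turns it into a Yes-instance. Every obstruction contained in $I$ must therefore include all the $v_A$.

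After translating $I$ by $Z_1$, the solution created by deleting $v_A$ has center $A$. The same conclusion thus holds for EC-BHC with $\mathsf{econ}\ge g$. ∎

### 4.2 A Layered Construction

If $\mathcal A$ consisted of all $g$-subsets of $X$ and $E_A=A$, Lemma 4 would give $\binom{d-y-g}{g}$ vectors, which is about $\varphi^{d-y}$ for the best $g$. However, the positive counting clauses for $(X,g)$ have size linear in $d$, so $y$ would be too large. Prescribing the weight of $A$ on each of many small blocks shortens the clauses, but discards too many sets.

We will instead let the block weights vary and record them in further coordinates. These coordinates are not wasted. Each recorded bit has many representations, and the coordinates it leaves empty are put into the envelope, which shrinks $Z_0$. Because $1+\varphi^{-1}=\varphi$, these two gains pay for the new coordinates almost exactly. We then treat the new coordinates in the same way.

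**Theorem 5.** $\ \varphi^{d-\mathcal O(\log^2d)}\le h(d)\le2\varphi^{d+1}$.

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $d$ be sufficiently large and set
$$\lambda=\lceil2\log d\rceil,\qquad w=\lambda^2,\qquad\ell=\lceil\log(w+1)\rceil,\qquad y=2w.$$
Note that $w\ge4\lambda\ell$ and $\varphi^\lambda\ge d$. Let $m_0=\lceil d/w\rceil$ and $m_{j+1}=\lceil2\lambda\ell m_j/w\rceil\le\lceil m_j/2\rceil$. Let $t$ be the first index with $m_t=1$, so that $1\le t\le\lceil\log d\rceil$.

**The layers.** The set $X$ is a disjoint union of *layers* $X_0,\dots,X_t$. The layer $X_0$ has $n\le d$ elements, where $n$ is chosen below. For $j\ge1$, the layer $X_j$ is a disjoint union of $\ell m_{j-1}$ *switches*. Each switch is the disjoint union of a *$0$-cell* and a *$1$-cell*, both of size $\lambda$.

Partition every $X_j$ into $m_j$ *blocks* of size at most $w$. Blocks may be empty and need not respect the switches. For $j<t$, distribute the switches of $X_{j+1}$ among the blocks of $X_j$, so that each block receives an ordered list of $\ell$ switches, called its *counter*.

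The total number of switches is $S=\ell\sum_{j<t}m_j\le\ell(2m_0+t)$. In particular, $\lambda S=o(d)$.

**The family.** For integers $g_0,\dots,g_t$ chosen below, let $\mathcal A$ consist of all $A\subseteq X$ with the following properties.

- **(C1)** In each switch, $A$ meets exactly one cell, which we call *active*. The active cells of a counter thus *show* an $\ell$-bit number.
- **(C2)** For $j<t$, the counter of every block $Y$ of $X_j$ shows $|A\cap Y|$.
- **(C3)** $|A\cap X_j|=g_j$ for $0\le j\le t$.

**Choosing the parameters.** For $j\geq 1$, let $M_j(i)$ be the number of ways to choose nonempty subsets of $\ell m_{j-1}$ given cells with total size $i$. Every choice of $A\cap X_{j-1}$ determines the active cells of $X_j$, and so
$$|\mathcal A|=\binom n{g_0}\prod_{j=1}^tM_j(g_j).$$
Summing cell by cell gives
$$\sum_{g_1,\dots,g_t}\ \prod_{j=1}^tM_j(g_j)\,\varphi^{-g_j}=\big((1+\varphi^{-1})^\lambda-1\big)^S=(\varphi^\lambda-1)^S\ge\varphi^{\lambda S}\Big(1-\frac Sd\Big)\ge\frac{\varphi^{\lambda S}}2.$$
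At most $d^t$ terms of this sum are nonzero. We may therefore fix $g_1,\dots,g_t$, with sum $G\le\lambda S$, such that
$$\prod_{j=1}^tM_j(g_j)\ge\frac{\varphi^{\lambda S+G}}{2d^t}.$$

Let $D=d-\lambda S-G-y=(1-o(1))d$. Choose $g_0$ to maximize $\binom{D-g_0}{g_0}$, and let $n=D-g_0$. Then $\binom n{g_0}\ge F_{D+1}/d\ge\varphi^{D-1}/d$, and hence
$$|\mathcal A|\ge\frac{\varphi^{d-y-1}}{2d^{t+1}}=\varphi^{d-\mathcal O(\log^2d)}.\tag{2}$$
For $i\le D/5$, we have
$$\binom{D-i-1}{i+1}\Big/\binom{D-i}{i}=\frac{(D-2i)(D-2i-1)}{(i+1)(D-i)}>1,$$
so $g_0>D/5$. Put $g=g_0+G$ and $z=g-\lambda S$. Then $z\ge d/5-o(d)$, and
$$|X|+y+z=(n+2\lambda S)+y+(g_0+G-\lambda S)=d.$$
It remains to verify the two hypotheses of Lemma 4.

**The formula.** Let $Y$ be a block with a counter, and let $0\le i<2^\ell$. Let $U_{Y,i}$ be the union of the $\ell$ cells of this counter that are inactive when it shows $i$. A *witness* for $(Y,i)$ is a set consisting of one element from each of the other $\ell$ cells. Under (C1), the counter shows $i$ if and only if $A\cap U_{Y,i}=\emptyset$, and also if and only if $A$ contains a witness for $(Y,i)$. We use four groups of clauses.

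- Each switch is a positive clause, and each pair of elements from opposite cells of a switch is a negative clause. This expresses (C1).
- For each $(Y,i)$ as above, extend every positive counting clause for $(Y,i)$ by $U_{Y,i}$. Extend every negative counting clause by a witness for $(Y,i)$, in all possible ways. Given (C1), the extended clauses say that $|A\cap Y|=i$ whenever the counter of $Y$ shows $i$. This expresses (C2).
- Let $j<t$. For every assignment of values $0\le i_Y<2^\ell$ to the blocks of $X_j$ with $\sum_Yi_Y\ne g_j$, and every choice of witnesses $T_Y$ for $(Y,i_Y)$, take the negative clause $\bigcup_YT_Y$. Given (C1) and (C2), this expresses (C3) for $j$.
- The counting clauses for $(X_t,g_t)$ express (C3) for $j=t$. Recall that $|X_t|\le w$.

The set of models is exactly $\mathcal A$. Positive clauses have size at most $w+\lambda\ell\le y$. Negative clauses have size at most $\max\{w+\ell,S\}=o(d)$, which is less than $z$.

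**The envelopes.** Every $A\in\mathcal A$ has size $g$. Let $E_A$ be the union of $A$ with its $S$ inactive cells, so that $|E_A|=g+\lambda S=2g-z$.

Suppose that $A'\in\mathcal A$ and $A'\subseteq E_A$. We show by induction on $j$ that $A'\cap X_j=A\cap X_j$. By (C3), it suffices to prove that $A'\cap X_j\subseteq A$. This holds for $j=0$, since $X_0$ contains no cells. If $A$ and $A'$ agree on $X_{j-1}$, then by (C2) they have the same inactive cells in $X_j$. As $A'$ avoids these cells and lies in $E_A$, we get $A'\cap X_j\subseteq A$. Hence $A'=A$.

Lemma 4 and (2) now give the lower bound. ∎

### 4.3 Learning and Communication

In *proper learning from equivalence queries*, a deterministic learner repeatedly proposes a ball until it equals an unknown target ball. After each wrong proposal, it receives a vector on which the two differ. In the *communication problem*, two parties each hold a subinstance and must decide whether the union is a Yes-instance.

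The links between obstructions and these two models are known in general (Balcázar et al., 2002; Kane et al., 2019). We include the short arguments, which now yield the exact exponential rates.

**Corollary 6.** *Each of the following quantities lies between $\varphi^{d-\mathcal O(\log^2d)}$ and $\mathcal O(d\varphi^d)$: the number of proper equivalence queries needed to learn a Hamming ball, and the deterministic and bounded-error randomized communication complexities of BHC.*

*Proof.* Write $h=h(d)$. An adversary can answer every query with a misclassified vector from a fixed obstruction of size $h$. Until all $h$ vectors have been used, some target is consistent with the answers. So at least $h$ queries are needed.

For the upper bound, let $\mathcal V$ be the set of balls consistent with the answers so far. Initially $|\mathcal V|\le(d+2)2^d$. Color a vector blue if fewer than $|\mathcal V|/h$ of these balls omit it, and red if fewer than $|\mathcal V|/h$ contain it. By the union bound, any $h$ or fewer colored vectors are separated by a member of $\mathcal V$. Hence some ball separates all colored vectors, and the learner proposes it. Every counterexample eliminates at least a $1/h$ fraction of $\mathcal V$, so $\mathcal O(dh)$ queries suffice.

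In the communication problem, the second party sends one vector of each color that it holds. The first party adds these to its own vectors. If a color is still missing, the answer is Yes. Otherwise, it applies Theorem 3 and sends the resulting $\mathcal O(d\varphi^d)$ bits.

For the lower bound, take the instance of Lemma 4 for the family $\mathcal A$ of Theorem 5. Given $\mathcal A_1,\mathcal A_2\subseteq\mathcal A$, let party $i$ hold $I_0$ and the vectors $v_A$ with $A\notin\mathcal A_i$. By (1), the union is a Yes-instance exactly when $\mathcal A_1\cap\mathcal A_2\ne\emptyset$. Deciding this with bounded error requires $\Omega(|\mathcal A|)$ bits (Kalyanasundaram and Schnitger, 1992). ∎

## 5 Obstructions for BHC with Conciseness

### 5.1 Data Conciseness

Throughout this subsection, $k\ge3$ is fixed. An instance with $\mathsf{dcon}\le k$ has $\mathcal O(d^k)$ vectors, and this many may be needed to preserve all solutions. Indeed, let $[k]$ be blue and let all $k$-sets disjoint from it be red. Then each red vector $v$ is the only red vector in $H([k]\cup v,-k)$. If we only want to preserve the answer, we can save a factor of $d$.

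**Lemma 7.** *Given an instance $I$ with $\mathsf{dcon}\le k$, one can compute in polynomial time a subinstance $I'$ with $\mathcal O(d^{k-1})$ vectors that is a Yes-instance if and only if $I$ is.*

*Proof.* Let $U_{\rm B}$ and $U_{\rm R}$ be the unions of the blue and of the red vectors of $I$. The subinstance $I'$ keeps all vectors of size less than $k$. It also keeps the following vectors of size $k$, whenever they exist:

- for each $(k-1)$-set $T$ and each color, one vector of that color containing $T$;
- one red vector contained in $U_{\rm B}$, and one blue vector contained in $U_{\rm R}$.

Suppose that $H(c,\tau)$ solves $I'$. We must show that $I$ has a solution.

Assume that a discarded red vector $v$ lies in this ball, so that $-k\le f_c(v)\le\tau$. Choose $i\in v$, with $i\notin c$ if possible, and let $v'$ be a kept red $k$-set containing $v\setminus\{i\}$. If $i\notin c$, then $f_c(v')\le f_c(v)\le\tau$, a contradiction. Hence $v\subseteq c$ and $\tau<f_c(v')\le-k+2$.

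So a red vector of $I$ can be misclassified only if $\tau\in\{-k,-k+1\}$. Symmetrically, a blue one can be misclassified only if $\tau\in\{k-2,k-1\}$. If $\tau$ lies in neither set, we are done. By symmetry, we may thus assume that $\tau\in\{-k,-k+1\}$.

Now all blue vectors of $I$ lie in $H(c,\tau)$. A vector $x\not\subseteq c$ of size at most $k$ has $f_c(x)\ge-k+2$, so $U_{\rm B}\subseteq c$. The ball $H(U_{\rm B},\tau)\subseteq H(c,\tau)$ therefore contains all blue vectors of $I$ and no kept red vector. If it contained a discarded red vector, that vector would be a $k$-subset of $U_{\rm B}$. We would then have kept a red $k$-subset of $U_{\rm B}$, and it too would lie in the ball. Hence $H(U_{\rm B},\tau)$ solves $I$. ∎

**Lemma 8.** *Let $\Phi$ be a CNF formula on $n$ variables whose clauses have between $1$ and $k-1$ literals. In polynomial time, one can construct an instance with $d=2n+k-2$ and $\mathsf{dcon}\le k$ that is a Yes-instance if and only if $\Phi$ is satisfiable. Each clause contributes its own red vector, and the remaining vectors depend only on the set of variables.*

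*Proof.* The coordinates are the $2n$ literals and a set $Z$ of size $k-2$. The blue vectors are $Z$ and $Z\cup\{x,\neg x\}$ for every variable $x$. The red vectors are $Z\setminus\{i\}$ for $i\in Z$, and a vector $v_C$ for every clause $C$. The vector $v_C$ consists of the negations of the literals of $C$ and $k-1-|C|$ elements of $Z$.

The conditions $f_c(Z)\le\tau<f_c(Z\setminus\{i\})$ hold for all $i\in Z$ exactly when $Z\subseteq c$ and $\tau=-(k-2)$. The other blue vectors then require that $c$ contain a literal of every variable, and $v_C$ requires that $v_C\not\subseteq c$. So the true literals of a satisfying assignment, together with $Z$, form the center of a solution. Conversely, given a solution, we satisfy $\Phi$ by choosing one literal in $c$ for each variable and making it true. ∎

**Theorem 9.** *We have $h^{\mathsf{dcon}}_3(d)=\Theta(d)$, and $h^{\mathsf{dcon}}_k(d)=\Theta(d^{k-1})$ for $k\ge4$. Moreover, for $k\ge4$, BHC with $\mathsf{dcon}\le k$ has a kernel of $\mathcal O(d^{k-1}\log d)$ bits. For every $\varepsilon>0$, it has no polynomial-time compression to $\mathcal O(d^{k-1-\varepsilon})$ bits unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

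*Proof.* Let $k\ge4$. Lemma 7 gives both upper bounds. Dell and van Melkebeek (2014) proved that, for $q\ge3$ and $\varepsilon>0$, $q$-SAT on $n$ variables cannot be reduced in polynomial time to instances of any problem with $\mathcal O(n^{q-\varepsilon})$ bits, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. By Lemma 8 with $q=k-1$, the compression lower bound follows.

Minimal unsatisfiable $q$-CNF formulas with $\Omega(n^q)$ clauses were found by Lee (2009), and the following simple example suffices here. Take $k-1$ groups of $m$ variables. For each group, require that some variable be true, splitting this long clause into $3$-clauses with at most $m$ auxiliary variables in the usual way. For each choice of one variable per group, add a clause saying that the chosen variables are not all true.

This formula is unsatisfiable, and it becomes satisfiable when any one of the last $m^{k-1}$ clauses is deleted. Lemma 8 therefore gives an obstruction with at least $m^{k-1}$ vectors in dimension $\mathcal O(m)$. Adding unused coordinates changes no answer, so $h_k^{\mathsf{dcon}}(d)=\Omega(d^{k-1})$.

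Now let $k=3$. The lower bound follows from Lemma 8 applied to the formula $x_1\wedge(x_1\to x_2)\wedge\dots\wedge(x_{n-1}\to x_n)\wedge\neg x_n$. For the upper bound, consider a No-instance. Since $|f_c|\le3$ on its vectors, only the thresholds $-4\le\tau\le3$ matter. We rule out each of them with $\mathcal O(d)$ vectors.

- Let $\tau\in\{-1,0\}$. As in the algorithm of Eiben et al. (2023), every vector imposes a $2$-CNF condition on $c$. (For a vector of size $3$, the condition is that at least two, or at most one, of its elements lie in $c$.) An unsatisfiable $2$-CNF formula has an empty clause, or its implication graph has paths from some literal to its negation and back (Aspvall, Plass and Tarjan, 1979). Hence $4d$ vectors suffice.
- Let $\tau\le-2$. A blue vector of size less than $-\tau$ rules out $\tau$ by itself. If there is none, then a blue vector lies in $H(c,\tau)$ exactly when it is a subset of $c$. The ball $H(U_{\rm B},\tau)$ contains all blue vectors, and hence also a red vector $v$. This vector, together with at most three blue vectors covering $v\cap U_{\rm B}$, rules out $\tau$.
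- The case $\tau\ge1$ is symmetric to the previous one. ∎

### 5.2 Explanation Conciseness

To handle concise centers, we refine Lemma 2. Translation does not preserve conciseness, so we consider centers that are close to an arbitrary fixed vector, and we adapt the measure to that vector.

**Lemma 10.** *Let $1\le s\le\sigma d$. Suppose that $W$ is exposed from some vector, and that all centers $c_v$ lie within distance $s$ of a vector $e$. Then $|W|\le\varphi\sqrt{8s}\binom{d-s}{s}$.*

*Proof.* Translate all vectors, including $e$, so that $W$ is exposed from $\emptyset$, and apply Lemma 1. Let $p=s/(d-s)$, $q=1-p$ and $\theta=p/q^2$. Since $s\le\sigma d$, we have $p\le\varphi^{-2}$ and $q\ge\varphi^{-1}$. It follows that $\theta\le1$ and $q(1+q)\ge1$. The latter gives
$$1-q^2=p(1+q)\ge p/q=\theta q.$$

Choose $x$ at random, independently including each coordinate in $e$ with probability $q^2$ and each coordinate outside $e$ with probability $p=\theta q^2$. The sets $\alpha_v\setminus e$ and $\beta_v\cap e$ are disjoint subsets of $c_v\triangle e$, so
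$$\Pr[x\in Q_v]\ \ge\ q^{2|\alpha_v|+|\beta_v|}\,\theta^{|\alpha_v\setminus e|+|\beta_v\cap e|}\ \ge\ q^{d+1}\theta^s.$$
As the subcubes are disjoint, $|W|\le\varphi\,p^{-s}q^{-(d-2s)}$.

We conclude with the standard estimate $\binom ns\ge p^{-s}q^{-(n-s)}/\sqrt{8npq}$ for $p=s/n\in(0,1)$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). Here $n=d-s$ and $npq\le s$. ∎

**Theorem 11.** *For all sufficiently large $d$ and all $1\le s\le\sigma d$,*
$$(2s)^{-\mathcal O(\sqrt s)}\binom{d-s}{s}\ \le\ h^{\mathsf{econ}}_s(d)\ \le\ 2\varphi\sqrt{8s}\binom{d-s}{s}.$$
*For $s\ge\sigma d$, we have $\varphi^{d-\mathcal O(\sqrt d\log d)}\le h^{\mathsf{econ}}_s(d)\le2\varphi^{d+1}$.*

*Proof.* For every vector $v$ of an obstruction, some ball with a center of size at most $s$ misclassifies $v$ alone. The red vectors are thus exposed from any blue vector, with centers within distance $s$ of $\emptyset$. Taking complements of the balls shows that the blue vectors are exposed from any red vector, with centers within distance $s$ of $[d]$. Lemmas 10 and 2 give the two upper bounds.

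For the lower bound, let $s\le\sigma d$, $m=10\lceil\sqrt s\rceil$ and $y=\lceil d/m\rceil$. Partition a set $X$ of size $d-s-y$ into $m$ blocks of size at most $y$. Classify the $s$-subsets of $X$ by the sizes of their intersections with the blocks, and let $\mathcal A$ be a largest class.

The family $\mathcal A$ is the set of models of the corresponding counting clauses, whose positive clauses have size at most $y$ and whose negative clauses have size at most $s+1$. Lemma 4 applies with $g=z=s$ and $E_A=A$, and
$$|\mathcal A|\ \ge\ (s+1)^{-m}\binom{d-s-y}{s}\ \ge\ (s+1)^{-m}\Big(1-\frac y{d-2s}\Big)^s\binom{d-s}s.$$
Since $d-2s\ge0.44d$ and $y\le d/m+1$, the middle factor is $2^{-\mathcal O(\sqrt s)}$. This proves the first lower bound.

For $s\ge\sigma d$, use the same construction with $g=z=\lfloor\sigma d\rfloor$. By Stirling's formula, $\binom{d-g}{g}=\Theta(\varphi^d/\sqrt d)$, and the second lower bound follows. ∎

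## 6 Concluding Remarks

We studied how much of a binary data set is needed to show that no hypersphere classifies it. In the worst case, the answer grows as the $d$-th power of the golden ratio. Bounded data conciseness makes it polynomial, while explanation conciseness lowers the growth rate only below $\sigma d$. If both $\mathsf{dcon}\le k$ and $\mathsf{econ}=s$ are imposed, the dimension disappears. Indeed, the violated pairs in the search tree of Eiben et al. (2023) form a No-instance with at most $2(1+k+\dots+k^s)$ vectors.

Theorem 3 is tight up to a constant factor, but the bounds of Theorem 5 differ by a factor of $d^{\mathcal O(\log d)}$. We do not know whether $h(d)\ge\varphi^d/d^{\mathcal O(1)}$. It would also be interesting to find the growth rate for categorical data over larger alphabets.
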